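# Oracle inequalities for block-diagonal mixtures of polynomial experts when predictors outnumber observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-diagonal localized mixtures of polynomial experts (BLoMPE) predict a response from $D$ predictors by fitting the inverse regression, of the predictors on the response. The oracle inequality of Nguyen, Chamroukhi, Nguyen and Forbes (2021) concerns this inverse conditional density. Its loss is bounded and its remainder is at least of order $D\ln n/n$, so it becomes trivial when $D$ exceeds the sample size $n$. We extend the inequality to that regime and to the forward conditional density, which is the one used for prediction. The penalized maximum likelihood estimator over any random subcollection satisfies a Kullback–Leibler oracle inequality with constants free of $D$. After a low-dimensional refit, the forward density satisfies an oracle inequality in which the penalty is divided by the signal strength of the oracle. For dense signals, blocks of size at most $b$ and $D\ge n$, the forward remainder is $b^2\ln D/n$. A minimax lower bound shows that the dependence on $n$, $D$ and the signal strength is optimal up to logarithms.

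## 1 Introduction

Mixture of experts models (Jacobs et al., 1991) describe a conditional law by combining simple regressions with weights that depend on the covariate. With Gaussian gates (Xu et al., 1995) they can be inverted by Bayes' rule. Deleforge et al. (2015) used this for high-dimensional regression: fit the law of the predictors $X\in\mathbb R^D$ given a low-dimensional response $Y$, then deduce the law of $Y$ given $X$. Devijver et al. (2017) added block-diagonal covariances, with gene expression data in mind.

Nguyen et al. (2021, Theorem 3.1) proved a finite-sample guarantee for choosing the number of experts, their degree and their blocks within a random subcollection $\widetilde{\mathcal M}$ of models $S_m$. Their work builds on Massart (2007), Cohen and Le Pennec (2011), Devijver (2015) and Devijver and Gallopin (2018). Suppose that in every model a near-best approximation of the true inverse density $s_0$ is at least $e^{-\tau}s_0$. For a penalty of order $(C+\ln n)\dim(S_m)+(1\vee\tau)\xi_m$, with Kraft weights $\xi_m$, and any $C_1>1$, they obtain

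$$
\mathbb E\,\mathrm{JKL}^{\otimes n}_\rho(s_0,\widehat s)\le C_1\,\mathbb E\inf_{m\in\widetilde{\mathcal M}}\Big(\inf_{t\in S_m}\mathrm{KL}^{\otimes n}(s_0,t)+\frac{2\,\mathrm{pen}(m)}n\Big)+O(1/n). \tag{1.1}
$$

The Jensen–Kullback–Leibler loss on the left is bounded, and $\dim(S_m)\ge D$. Hence (1.1) carries no information when $D\ge n$ and $n$ is large. It also gives no guarantee for the law of $Y$ given $X$.

The inequality of Nguyen et al. (2022) for unstructured covariances uses the same bounded loss. Kullback–Leibler bounds are known for the Lasso in softmax-gated models at a slow rate (Nguyen et al., 2020), and for penalized likelihood under tail conditions on log-likelihood ratios (Aubert et al., 2024). They are also known for progressive mixtures, which do not return a fitted model (Yang and Barron, 1999; Bilodeau et al., 2023). Applied to the forward BLoMPE density, bounds that count parameters still cost at least $D/n$.

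Many informative predictors are known to help prediction in linear and factor models. The closest precedents are the abundant regressions of Cook et al. (2012, 2013); see also Stock and Watson (2002), Dicker and Foster (2013) and Bing et al. (2021). The idea of estimating a sufficient reduction and refitting on it comes from that literature. To my knowledge, it contains no oracle inequality for a conditional density with latent clusters and unknown covariance blocks.

The main contribution of this paper is such an inequality, Theorem 3.1. It holds for every true density and every random subcollection, with no assumption involving $\tau$. Its forward remainder can be smaller than the remainder of (1.1) by a factor of order $D$.

Section 2 describes the models and estimators. Section 3 states the oracle inequality and the lower bound. Section 4 proves the oracle inequality, and Appendix A contains the remaining proofs.

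## 2 Notation and framework

Let $n\ge3$, $\mathcal Y=[0,1]^L$ and $[K]=\{1,\dots,K\}$. We observe independent pairs $(X_i,Y_i)_{i\in[2n]}$ with an arbitrary common density

$$p_0(x,y)=\nu_0(y)s_0(x|y)=\mu_0(x)f_0(y|x)$$

on $\mathbb R^D\times\mathcal Y$. We call $s_0$ the inverse density and $f_0$ the forward density.

### 2.1 BLoMPE models

Writing $\Phi$ for Gaussian densities, a BLoMPE density with parameter $\psi$ is

$$
s_\psi(x|y)=\sum_{k=1}^K g_k(y)\,\Phi_D(x;\upsilon_k(y),\Sigma_k),\qquad g_k=\frac{w_k}{\sum_lw_l},\qquad w_k(y)=\pi_k\Phi_L(y;\mathbf c_k,\Gamma_k).
$$

Here $K\le K_{\max}$ and $\upsilon_k(y)=A_k\varphi(y)$, where $\varphi$ lists the monomials of degree at most $d_{\max}\ge1$. We keep the parameter bounds of Nguyen et al. (2021):

- $\sum_k\pi_k=1$, $\pi_k\ge a_\pi$, $\|\mathbf c_k\|_\infty\le A_{\mathbf c}$, and the eigenvalues of $\Gamma_k$ lie in $[a_\Gamma,A_\Gamma]$;
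- the entries of $A_k$ lie in $[-T,T]$, and the eigenvalues of $\Sigma_k$ lie in $[\lambda_m,\lambda_M]$.

A *constant* is a positive number depending only on these positive bounds and on $L,K_{\max},d_{\max}$. **Constants never depend on $n$, $D$, the blocks or $p_0$.** The constants $c,C$ may change from line to line. In particular, $c\le w_k\le C$ and $g_k\ge g_{\min}$ on $\mathcal Y$, for a constant $g_{\min}$.

### 2.2 High-dimensional regression and signal strength

As in Deleforge et al. (2015), the gates also model the response. Let $\nu_\psi\propto\sum_kw_k$ on $\mathcal Y$ and $p_\psi=\nu_\psi s_\psi$. Let $f_\psi(y|x)$ be the corresponding forward density. We write $P_\psi$ for the law of $(X,Y,Z)$ under this model, where $Z\in[K]$ is the label of the expert.

Two experts belong to the same *group* if they have the same covariance. The *signal strength* $\Lambda(\psi)\in[0,\infty]$ is the smallest of the following numbers:

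1. the nonzero eigenvalues of $M_I=\mathrm{Cov}_\psi(\upsilon_Z(Y)\mid Z\in I)$, for each group $I$;
2. $\|A_k-A_l\|_F^2$, for $k\ne l$ in the same group;
3. $\|\Sigma_k-\Sigma_l\|_F^2+\min_{y,y'}\|\upsilon_k(y)-\upsilon_l(y')\|^2$, for $k,l$ in different groups.

Within a group, the surfaces $\upsilon_k(\mathcal Y)$ may cross or coincide. A large $\Lambda$ therefore allows multimodal forward densities.

For example, let the experts have degree $d$, and place the corresponding columns of $A_1,\dots,A_K$ side by side. If this matrix has full column rank and smallest singular value at least $\sigma\sqrt D$, then $\Lambda(\psi)\ge c\sigma^2D$, whatever the covariances. For large $D$, this holds with high probability, for some fixed $\sigma>0$, when the rows are drawn independently from a fixed law with nonsingular second moment.

### 2.3 Collection of models

An index $m=(K,d,\mathbf B)$ specifies the number of experts, their degree $d\in[d_{\max}]$, and a partition $\mathbf B_k$ of $[D]$ along which $\Sigma_k$ is block-diagonal. Let $\Psi_m$ be the parameter set, $S_m=\{s_\psi:\psi\in\Psi_m\}$, and $b(m)$ the size of the largest block. The number of free parameters satisfies $D\le\dim(S_m)\le CDb(m)$.

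The set $\mathcal M$ of indices of nonempty models satisfies $\ln|\mathcal M|\le CD\ln(nD)$. The subcollection $\widetilde{\mathcal M}\subset\mathcal M$ is any nonempty subset built from the first $n$ observations. All data-dependent choices are assumed measurable.

### 2.4 Estimators and losses

**Inverse estimator.** A penalized maximum likelihood estimator (PMLE) on $\mathcal M'\subset\mathcal M$ minimizes

$$-\sum_{i=1}^n\ln u(X_i|Y_i)+\mathrm{pen}(m)$$

over $m\in\mathcal M'$ and $u\in S_m$, up to an error of at most $1$. A larger error is simply added to $\mathrm{pen}(m)$ in the bounds.

Let $\widehat s$ be a PMLE on $\widetilde{\mathcal M}$; this is the estimator in (1.1). For $b\in[D]$, let $\widehat s_{K,b}$ be a PMLE on the models of $\widetilde{\mathcal M}$ with $K$ experts and $b(m)\le b$, whenever there are any.

**Forward estimator.** Let $u$ be a BLoMPE density with expert parameters $(\widehat A_k,\widehat\Sigma_k)_{k\in[K]}$. With $\mathcal Y_D=\{0,1/D,\dots,1\}^L$, define

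$$
R_u(x)=\big(1,\widehat A_1^\top\widehat\Sigma_1^{-1}x,\dots,\widehat A_K^\top\widehat\Sigma_K^{-1}x\big),\qquad
k_u(x)\in\operatorname*{argmax}_{k}\max_{y\in\mathcal Y_D}\Phi_D(x;\widehat A_k\varphi(y),\widehat\Sigma_k).
$$

The length of $R_u$ does not depend on $D$. Let $\bar\varphi$ list the monomials of degree at most $2d_{\max}$. Let $\mathcal Q(u)$ consist of the conditional densities on $\mathcal Y$ of the two forms

$$q(y|x)\propto u(x|y)\sum_{k=1}^K\exp\big(\alpha_k^\top\bar\varphi(y)\big), \tag{2.1}$$

$$q(y|x)\propto\sum_{k\sim k_u(x)}\exp\big(R_u(x)^\top\Theta_k\bar\varphi(y)\big). \tag{2.2}$$

Here $\sim$ is any equivalence relation on $[K]$, and the entries of $\alpha_k$ and $\Theta_k$ are multiples of $1/(nD)$ in $[-nD,nD]$. Form (2.1) is the usual inversion by Bayes' rule. Form (2.2) refits the model on the reduced predictor $(R_u,k_u)$.

The family $\mathcal Q=\bigcup_{K,b}\mathcal Q(\widehat s_{K,b})$ has at most $(nD)^C$ elements. We choose among them with the $\rho$-estimator of Baraud and Birgé (2018):

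$$
\widehat f\in\operatorname*{argmin}_{q\in\mathcal Q}\max_{q'\in\mathcal Q}\mathbf T(q,q'),\qquad
\mathbf T(q,q')=\frac1n\sum_{i=n+1}^{2n}\frac{\sqrt{q'}-\sqrt q}{\sqrt{q'}+\sqrt q}(Y_i|X_i).
$$

**Losses.** Write $\mathrm h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The inverse and forward losses are

$$
\mathcal K(u)=\mathrm{KL}^{\otimes n}(s_0,u)=\int\mathrm{KL}\big(s_0(\cdot|y),u(\cdot|y)\big)\nu_0(y)\,dy,
$$

$$
H^2(q)=\int\mathrm h^2\big(f_0(\cdot|x),q(\cdot|x)\big)\mu_0(x)\,dx.
$$

The first dominates the loss in (1.1). The second is equivalent to the forward $\mathrm{JKL}_\rho$ loss, up to factors depending only on $\rho$. Note that

$$\mathrm{KL}(p_0,p_\psi)=\mathcal K(s_\psi)+\mathrm{KL}(\nu_0,\nu_\psi).$$

## 3 Main result on oracle inequality

**Theorem 3.1 (Oracle inequality).** *There are constants $\kappa_0,\kappa_1,C$ such that the following holds for all $n\ge3$, $D\ge1$, $p_0$ and $\widetilde{\mathcal M}$. Put $\tau_n=\ln(e+n/D)$, and suppose that*

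$$\mathrm{pen}(m)\ge\kappa_0\,\tau_n\dim(S_m)\ln(nD)\qquad\text{for all }m\in\mathcal M.$$

*Define the gain*

$$
G(m,\psi)=\begin{cases}\Lambda(\psi)/b(m)&\text{if }\Lambda(\psi)\ge b(m)\vee\kappa_1\ln(nD),\\ 1&\text{otherwise.}\end{cases}
$$

*Then*

$$
\mathbb E\,\mathrm{KL}^{\otimes n}(s_0,\widehat s)\le C\,\mathbb E\inf_{m\in\widetilde{\mathcal M}}\ \inf_{\psi\in\Psi_m}\Big(\mathrm{KL}^{\otimes n}(s_0,s_\psi)+\frac{\mathrm{pen}(m)}n\Big), \tag{3.1}
$$

$$
\mathbb E\,H^2(\widehat f)\le C\,\mathbb E\inf_{m\in\widetilde{\mathcal M}}\ \inf_{\psi\in\Psi_m}\Big(\mathrm{KL}(p_0,p_\psi)+\frac{\mathrm{pen}(m)}{n\,G(m,\psi)}\Big)+\frac{C\ln(nD)}n. \tag{3.2}
$$

**Remark 3.2 (More predictors than observations).** Let $D\ge n$, so that $\tau_n\le2$, and take the smallest admissible penalty. Suppose that $p_0=p_\psi$, that the model of $\psi$ lies in $\widetilde{\mathcal M}$ and has blocks of size at most $b$, and that $\Lambda(\psi)$ is of order $D$. Then

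$$\frac1D\,\mathbb E\,\mathrm{KL}^{\otimes n}(s_0,\widehat s)=O\Big(\frac{b\ln D}n\Big),\qquad \mathbb E\,H^2(\widehat f)=O\Big(\frac{b^2\ln D}n\Big).$$

For bounded $b$, the forward density is thus estimated consistently whenever $\ln D=o(n)$. The regression coefficients need not be sparse, and the estimator does not know $K$, $d$, the blocks or $\Lambda$.

**Remark 3.3 (Comparison with (1.1)).** The bound (1.1) still applies to $\widehat s$ whenever its own hypotheses hold. For $D\ll n$, our penalty has the extra factor $\tau_n$.

Our leading constant is not close to $1$, and in (3.1) it cannot be. Take $D=K_{\max}=1$, $\lambda_m\le1<1+a\le\lambda_M$ and $s_0=(1-\delta)N(0,1)+\delta N(0,a/\delta)$. Let $\delta\to0$ and then $n\to\infty$. The PMLE sees only standard normal data, so its loss tends to $a/2$, while the bias tends to $\frac12\ln(1+a)$.

The next result shows that the factor $1/\Lambda$ in (3.2) is the right one, and that no such gain is possible for the inverse density.

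**Theorem 3.4 (Lower bound).** *Let $L=1$ and $\lambda_m\le1\le\lambda_M$. There is a constant $c$ with the following property. For $D\ge2$ and $1\le\Lambda\le cD$, let $\mathcal F$ be the set of $p_\psi$ with $K=d=1$, $\Sigma_1=\mathrm{Id}$ and $\Lambda(\psi)\ge\Lambda$. All estimators $\tilde f,\tilde s$ based on the $2n$ observations satisfy*

$$
\sup_{p_0\in\mathcal F}\mathbb E\,H^2(\tilde f)\ge c\Big(1\wedge\frac D{n\Lambda}\Big),\qquad
\sup_{p_0\in\mathcal F}\mathbb E\,\mathrm h^2(p_0,\nu_0\tilde s)\ge c\Big(1\wedge\frac Dn\Big).
$$

For bounded blocks, (3.2) is therefore minimax optimal up to logarithmic factors over this whole range of $(n,D,\Lambda)$. No optimality is claimed in $b$, $K_{\max}$ or $d_{\max}$.

## 4 Proof of the oracle inequality

**Sketch of the proof.** Log-likelihood ratios are of order $D$, so a direct use of Bernstein's inequality would give a remainder $D\dim(S_m)/n$. We avoid this by showing that their large values are governed by functions of $(Y,Z)$ alone, whose complexity does not depend on $D$. This yields (3.1). We then convert the Kullback–Leibler bound into a bound on the expert parameters. Finally, we show that the information lost in reducing $X$ to $(R_u(X),k_u(X))$ is of the order of the squared parameter error times $b/\Lambda$.

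### 4.1 Model selection among a random subcollection

Put

$$\mathcal K_n(u)=\frac1n\sum_{i=1}^n\ln\frac{s_0}{u}(X_i|Y_i),\qquad e_m=\frac{\tau_n\dim(S_m)\ln(nD)}n,\qquad\mathcal K_*=\inf_{m\in\mathcal M}\inf_{u\in S_m}\mathcal K(u).$$

We assume $\mathcal K_*<\infty$, since otherwise the theorem is trivial. The following proposition is proved in Appendix A.2.

**Proposition 4.1.** *There are constants $C_\star,C$ and a random variable $\mathcal R\ge0$, with $\mathbb E\mathcal R\le C(\mathcal K_*+\ln(nD)/n)$, such that simultaneously for all $m\in\mathcal M$ and $u\in S_m$,*

$$\mathcal K_n(u)\le C(\mathcal K(u)+e_m+\mathcal R),\qquad\mathcal K(u)\le C_\star\mathcal K_n(u)+C(e_m+\mathcal R).$$

Take $\kappa_0\ge1\vee(C/C_\star)$, and let $u\in S_{\widehat m}$ be a PMLE on any $\mathcal M'$. The second inequality gives

$$\mathcal K(u)\le C_\star\big(\mathcal K_n(u)+\mathrm{pen}(\widehat m)/n\big)+C\mathcal R.$$

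By the definition of a PMLE and the first inequality,

$$\mathcal K(u)\le C\big(\mathcal K(t)+\mathrm{pen}(m)/n+\mathcal R\big)\qquad\text{for all }m\in\mathcal M',\ t\in S_m. \tag{4.1}$$

### 4.2 Proof of Theorem 3.1

Apply (4.1) with $\mathcal M'=\widetilde{\mathcal M}$ and take expectations. Both $\mathcal K_*$ and $\ln(nD)/n$ are at most the infimum in (3.1), so (3.1) follows.

For (3.2) we need three lemmas, proved in Appendices A.3–A.5. In the first two, $s_\psi$ and $u$ are fixed BLoMPE densities, each with $K$ experts and blocks of size at most $b$. We assume that

$$
\mathcal K(s_\psi)+\mathcal K(u)\le\mathcal E,\quad\mathrm{KL}(p_0,p_\psi)\le\frac1{C_0},\quad n\ge C_0,\quad\Lambda:=\Lambda(\psi)\ge C_0\big(\ln(nD)+b\mathcal E\big), \tag{4.2}
$$

where $C_0$ is a sufficiently large constant.

**Lemma 4.2.** *Under (4.2), after relabelling the experts of $\psi$,*

$$\sum_{k=1}^K\big(\|A_k-\widehat A_k\|_F^2+\|\Sigma_k-\widehat\Sigma_k\|_F^2\big)\le C\mathcal E.$$

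**Lemma 4.3.** *Under (4.2), some $q\in\mathcal Q(u)$ satisfies*

$$\mathbb E_\psi\,\mathrm h^2\big(f_\psi(\cdot|X),q(\cdot|X)\big)\le C\Big(\frac{b\mathcal E}\Lambda+\frac1n\Big).$$

**Lemma 4.4.** *Conditionally on the first $n$ observations,*

$$\mathbb E\,H^2(\widehat f)\le C\Big(\min_{q\in\mathcal Q}H^2(q)+\frac{\ln(nD)}n\Big).$$

We also use an elementary inequality. Marginalization decreases $\mathrm h$, so for any density $\mu$ on $\mathbb R^D$,

$$H(q)=\mathrm h(p_0,\mu_0q)\le\mathrm h(p_0,\mu q)+\mathrm h(\mu,\mu_0)\le2\,\mathrm h(p_0,\mu q). \tag{4.3}$$

Fix the first sample, a model $m\in\widetilde{\mathcal M}$ with $K$ experts, and $\psi\in\Psi_m$. Put $b=b(m)$, $G=G(m,\psi)$, $u=\widehat s_{K,b}$ and $\kappa_1=2C_0$. By (4.1), the first condition in (4.2) holds with

$$\mathcal E=C\big(\mathrm{KL}(p_0,p_\psi)+\mathrm{pen}(m)/n+\mathcal R\big).$$

We claim that

$$\min_{q\in\mathcal Q}H^2(q)\le C\big(\mathrm{KL}(p_0,p_\psi)+\mathcal E/G+1/n\big). \tag{4.4}$$

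Since $H^2\le2$, we may assume that $\mathrm{KL}(p_0,p_\psi)\le1/C_0$, $n\ge C_0$ and $\mathcal E/G\le1/(2C_0)$.

*Case $G=1$.* Each $\ln w_k$ is a quadratic polynomial with bounded coefficients. Rounding these coefficients gives a density $\nu'\propto\sum_k\exp(\alpha_k^\top\bar\varphi)$ with $|\ln(\nu'/\nu_\psi)|\le C/n$. The forward density of $\nu'u$ has the form (2.1), and

$$\mathrm h^2(p_0,\nu'u)\le\mathrm{KL}(\nu_0,\nu')+\mathcal K(u)\le\mathrm{KL}(p_0,p_\psi)+C/n+\mathcal E.$$

So (4.4) follows from (4.3).

*Case $G>1$.* Now $\Lambda\ge2C_0\ln(nD)$ and $\Lambda\ge2C_0b\mathcal E$, so (4.2) holds. Take $q$ from Lemma 4.3, and let $\mu$ be the $X$-marginal of $p_\psi$. Then

$$\mathrm h(p_0,\mu q)\le\mathrm h(p_0,p_\psi)+C(\mathcal E/G+1/n)^{1/2},$$

and (4.3) again gives (4.4).

Since $G\ge1$, we have $\mathcal E/G\le C\big(\mathrm{KL}(p_0,p_\psi)+\mathrm{pen}(m)/(nG)+\mathcal R\big)$. Take the infimum over $(m,\psi)$ in (4.4), apply Lemma 4.4, and take expectations. Because $\mathcal K_*\le\mathrm{KL}(p_0,p_\psi)$ for every $\psi$, the term $\mathbb E\mathcal R$ is absorbed. This proves (3.2). ∎

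## Appendix A. Lemma proofs

### A.1 Two preliminary lemmas

For Gaussian parameters $\theta=(\upsilon,\Sigma)$ and $\theta'=(\upsilon',\Sigma')$ with covariance eigenvalues in $[\lambda_m,\lambda_M]$, put

$$\Delta(\theta,\theta')=\|\upsilon-\upsilon'\|^2+\|\Sigma-\Sigma'\|_F^2.$$

Then $\sqrt\Delta$ is a metric. Let $\gamma=\lambda_m/(2\lambda_M)$. The following bounds are standard; for the third, compare Devroye et al. (2018).

**Lemma A.1.** *With $\Delta=\Delta(\theta,\theta')$,*

$$\int\sqrt{\Phi_\theta\Phi_{\theta'}}\le e^{-c\Delta},\qquad\int\Phi_\theta^{1+\gamma}\Phi_{\theta'}^{-\gamma}\le e^{C\Delta},\qquad\|\Phi_\theta-\Phi_{\theta'}\|_1\ge c(1\wedge\sqrt\Delta).$$

*Moreover, $\mathrm h^2(\Phi_\theta,\Phi_{\theta'})\le C\Delta$.*

*Proof.* Let $\delta=\upsilon-\upsilon'$, and let $r_j\in[\lambda_m/\lambda_M,\lambda_M/\lambda_m]$ be the eigenvalues of $\Sigma'^{-1}\Sigma$. The sum $\sum_j(r_j-1)^2$ is within constant factors of $\|\Sigma-\Sigma'\|_F^2$. Gaussian integration gives

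$$
\ln\int\Phi_\theta^{1-a}\Phi_{\theta'}^a=-\frac{a(1-a)}2\,\delta^\top\big((1-a)\Sigma'+a\Sigma\big)^{-1}\delta-\frac12\sum_j\big[\ln(1-a+ar_j)-a\ln r_j\big].
$$

For $a=1/2$, the bracket is at least $c(r_j-1)^2$. For $a=-\gamma$, its absolute value is at most $C(r_j-1)^2$, and $(1-a)\Sigma'+a\Sigma\succeq\frac12\lambda_m\mathrm{Id}$. This proves the first two bounds. By Jensen's inequality, the second gives $\mathrm h^2\le\mathrm{KL}\le C\Delta$.

Under $\Phi_\theta$, the variable $Q=\ln(\Phi_{\theta'}/\Phi_\theta)$ is a Gaussian polynomial of degree two, with

$$\mathrm{Var}\,Q=\tfrac12\sum_j(r_j-1)^2+\|\Sigma^{1/2}\Sigma'^{-1}\delta\|^2\ge c\Delta.$$

Hypercontractivity gives $\mathbb EQ^4\le81(\mathbb EQ^2)^2$. By the Paley–Zygmund inequality, $|Q|\ge c\sqrt\Delta$ with probability at least $c$. The third bound follows, since $\|\Phi_\theta-\Phi_{\theta'}\|_1=\mathbb E|e^Q-1|$. ∎

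Now fix a BLoMPE density $t$ with $\mathcal K(t)<\infty$, gates $g_k$ and experts $\theta_k(y)=(\upsilon_k(y),\Sigma_k)$. Attach to $(X,Y)$ an auxiliary label $Z$, equal to $k$ with conditional probability $g_k(Y)\Phi_{\theta_k(Y)}(X)/t(X|Y)$.

Let $P$ and $P^t$ be the laws of $(X,Y,Z)$ when $(X,Y)$ has density $p_0$ and $\nu_0t$, respectively. We use the same symbols for expectations. Under $P^t$, the conditional law of $X$ given $(Y,Z)$ is $\Phi_{\theta_Z(Y)}$. Also $\mathrm{KL}(P,P^t)=\mathcal K(t)$, so the Donsker–Varadhan inequality reads

$$PV\le\mathcal K(t)+\ln P^te^V. \tag{A.1}$$

For any BLoMPE density $u$, with experts $\widehat\theta_l(y)$, put

$$\Delta_u(y,k)=\min_l\Delta\big(\theta_k(y),\widehat\theta_l(y)\big).$$

**Lemma A.2.** *There are constants $a_1\le a_2$, $\beta$ and $C$ such that the distance $\epsilon_u$ from $\ln(t/u)(X|Y)$ to the interval $[a_1\Delta_u(Y,Z),\,a_2\Delta_u(Y,Z)]$ satisfies $P^te^{\beta\epsilon_u}\le C$.*

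*Proof.* Work under $P^t$, conditionally on $(Y,Z)$, and put $V_u=\ln(\Phi_{\theta_Z(Y)}/u)$. We have $u\ge g_{\min}\Phi_{\widehat\theta_l(Y)}$ for every $l$, and $\sqrt u\le\sum_l\Phi_{\widehat\theta_l(Y)}^{1/2}$. Lemma A.1 and Jensen's inequality give

$$\mathbb Ee^{\gamma V_u}\le Ce^{C\Delta_u},\qquad\mathbb Ee^{-\gamma V_u}\le\big(\mathbb Ee^{-V_u/2}\big)^{2\gamma}\le Ce^{-c\Delta_u}.$$

The same bounds hold for $u=t$, with $\Delta_t=0$. Since $\ln(t/u)=V_u-V_t$, the Cauchy–Schwarz inequality with $\beta=\gamma/2$ gives

$$\mathbb E(t/u)^\beta\le Ce^{\beta a_2\Delta_u},\qquad\mathbb E(t/u)^{-\beta}\le Ce^{-\beta a_1\Delta_u}$$

for suitable constants $a_1\le a_2$. The lemma follows. ∎

### A.2 Proof of Proposition 4.1

Choose $t$ with $\mathcal K(t)\le\mathcal K_*+1/n$, and label the first $n$ observations independently as above. Let $P_n$ be their empirical law, and put $\ell_u=\ln(s_0/u)$. We use the following consequence of $v_+\le e^v$:

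$$\text{if }\mathbb Ee^{V_j}\le2\text{ for all }j,\quad\text{then}\quad\mathbb E\max_j(V_j-x_j)_+\le2\sum_je^{-x_j}. \tag{A.2}$$

**Step 1: discretization.** The set $\Psi_m$ is convex and has at most $CD^2$ coordinates, all bounded by a constant. Each partial derivative of $\ln s_\psi(x|y)$ in $\psi$ is bounded by $C(D+\|x\|^2)$. Hence there is a finite set $\mathcal N_m\subset S_m$ such that

$$x_m:=\ln(|\mathcal M||\mathcal N_m|)\le C\dim(S_m)\ln(nD),$$

and every $u\in S_m$ has some $u'\in\mathcal N_m$ with $|\ln(u/u')|\le(D+\|x\|^2)/(nD)$.

Since $P^te^{c\|X\|^2}\le e^{CD}$, inequality (A.1) gives $P\|X\|^2\le C(D+\mathcal K(t))$. Replacing $u$ by $u'$ thus changes $\mathcal K$ and $\mathcal K_n$ by at most

$$\mathcal R_1=\frac{(P+P_n)(D+\|X\|^2)}{nD},\qquad\mathbb E\mathcal R_1\le\frac{C(1+\mathcal K(t))}n.$$

It therefore suffices to treat $u\in\mathcal N_m$.

**Step 2: decomposition.** Let $\tau=C\tau_n\ge2$, with $C$ so large that Lemma A.2 gives

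$$P^te^{\beta(\epsilon_u-\tau)_+}\le1+D/n. \tag{A.3}$$

Put

$$\tau'=(2+3a_2/a_1)\tau,\qquad F_u=(\Delta_u-3\tau/a_1)_+,\qquad r_u=(\epsilon_u-\tau)_++(|\ell_t|-\tau)_+.$$

From $\ell_u=\ell_t+\ln(t/u)$ we get $a_1\Delta_u-2\tau-r_u\le\ell_u\le a_2\Delta_u+2\tau+r_u$. Hence

$$\ell_u\wedge\tau+a_1F_u-r_u\ \le\ \ell_u\ \le\ \ell_u\wedge\tau'+a_2F_u+r_u. \tag{A.4}$$

**Step 3: the truncated ratios.** This step is in the spirit of Wong and Shen (1995). Let $\sigma\in\{\tau,\tau'\}$, $V=\ell_u\wedge\sigma$ and $\chi(v)=v\wedge\sigma+e^{-v}-1\ge0$. Since $Pe^{-\ell_u}\le1$, we have $PV\ge P\chi(\ell_u)\ge0$.

Considering $v\le0$, $0<v\le\sigma$ and $v>\sigma$ separately shows that

$$(v\wedge\sigma)^2e^{|v\wedge\sigma|/\sigma}\le C\sigma\chi(v).$$

Together with $e^z-1-z\le z^2e^{|z|}/2$, this gives $\ln Pe^{\lambda(V-PV)}\le C\lambda^2\sigma PV$ for $|\lambda|\le1/\sigma$. Taking $\lambda=\pm c/\sigma$ yields

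$$\mathbb E\exp\Big(\frac{cn}\sigma\big(|P_nV-PV|-\tfrac12PV\big)\Big)\le2. \tag{A.5}$$

Apply (A.2) with the weights $x_m$. For both values of $\sigma$, all $m$ and all $u\in\mathcal N_m$,

$$|P_nV-PV|\le\tfrac12PV+Ce_m+\mathcal R_2,\qquad\mathbb E\mathcal R_2\le C\tau_n/n. \tag{A.6}$$

**Step 4: the large values.** Each function $y\mapsto\Delta(\theta_k(y),\widehat\theta_l(y))$ is a polynomial of degree at most $2d_{\max}$, with coefficients bounded by $CD$. The function $F_u$ is determined by at most $K_{\max}^2$ such polynomials, and is $1$-Lipschitz in them for the supremum norm. So the class of all $F_u$, over all models, has a uniform $(D/n)$-net of cardinality at most $n^C$.

Since $0\le F_u\le CD$, inequality (A.5) holds for $V=F_u$ with $\sigma$ replaced by $D$. Apply (A.2) on the net with the weight $\ln(n^CD)$. For all $u$,

$$|P_nF_u-PF_u|\le\tfrac12PF_u+\frac{CD\ln(nD)}n+\mathcal R_3,\qquad\mathbb E\mathcal R_3\le C/n. \tag{A.7}$$

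The middle term is at most $Ce_m$ for every $m$.

**Step 5: the residuals.** The inequality $(|v|-2)_+\le v+e^{-v}-1$ gives $P(|\ell_t|-\tau)_+\le\mathcal K(t)$. By (A.1) and (A.3),

$$\beta P(\epsilon_u-\tau)_+\le\mathcal K(t)+D/n.$$

For the empirical counterpart, put

$$S=\max_m\max_{u\in\mathcal N_m}\big(n\beta P_n(\epsilon_u-\tau)_+-x_m-D\big)_+.$$

By (A.3), $e^S$ has mean at most $2$ under $(P^t)^{\otimes n}$. The Donsker–Varadhan inequality for the product laws gives $\mathbb ES\le n\mathcal K(t)+\ln2$. Thus, for all $m$ and $u\in\mathcal N_m$,

$$(P+P_n)r_u\le Ce_m+\mathcal R_4,\qquad\mathbb E\mathcal R_4\le C(\mathcal K(t)+1/n). \tag{A.8}$$

**Step 6: conclusion.** Let $\mathcal R=\mathcal R_1+\dots+\mathcal R_4$, and let $\delta$ stand for constant multiples of $e_m+\mathcal R$. Let $(Q,Q')$ be either $(P,P_n)$ or $(P_n,P)$.

By (A.6) and (A.7), $QV\le2Q'V+\delta$ for $V=\ell_u\wedge\tau'$ and for $V=F_u$. By Step 3, $Q'(\ell_u\wedge\tau)\ge-\delta$. The left inequality of (A.4) and (A.8) then give $a_1Q'F_u\le Q'\ell_u+\delta$. The right inequality gives

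$$Q\ell_u\le2Q'(\ell_u\wedge\tau')+2a_2Q'F_u+\delta\le(2+2a_2/a_1)\,Q'\ell_u+\delta.$$

The two choices of $(Q,Q')$ are the two claimed inequalities. ∎

### A.3 Proof of Lemma 4.2

We use the Remez inequality of Brudnyi and Ganzburg (1973). A polynomial $Q$ of degree at most $j$ satisfies

$$\sup_{\mathcal Y}|Q|\le(4L/|E|)^j\sup_E|Q|$$

for every measurable $E\subset\mathcal Y$ of Lebesgue measure $|E|>0$.

Write $\vartheta_k=(A_k,\Sigma_k)$, with the Frobenius norm. The Gram matrix of $\varphi$ on $\mathcal Y$ is positive definite. Hence $\sup_y\Delta(\theta_k(y),\widehat\theta_l(y))$ is within constant factors of $\|\vartheta_k-\widehat\vartheta_l\|^2$, and likewise for two experts of $\psi$. The definition of $\Lambda$ gives $\|\vartheta_k-\vartheta_l\|^2\ge\Lambda$ for $k\ne l$; for different groups, take $y=y'=0$. The constants in this proof and the next do not depend on $C_0$ once it is large enough.

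**Step 1: coarse matching.** Use the labelling of Appendix A.1 with $t=s_\psi$. By Lemma A.2 and (A.1),

$$a_1P\Delta_u\le\mathcal K(u)-\mathcal K(t)+P\epsilon_u\le C(1+\mathcal E).$$

Also $\mathrm{KL}(P,P_\psi)=\mathrm{KL}(p_0,p_\psi)\le1/C_0$. The inequalities of Markov and Pinsker give, for a suitable constant $C$,

$$P_\psi\big(\Delta_u>C(1+\mathcal E)\big)\le g_{\min}/2.$$

We have $P_\psi(Z=k)\ge g_{\min}$ and $\nu_\psi\le C$. So for each $k$ there is an $l(k)$ such that $\Delta(\theta_k(y),\widehat\theta_{l(k)}(y))\le C(1+\mathcal E)$ on a set of Lebesgue measure at least $c$. By the Remez inequality,

$$\|\vartheta_k-\widehat\vartheta_{l(k)}\|^2\le C(1+\mathcal E).$$

Since $\Lambda\ge C_0(1+\mathcal E)$, the map $k\mapsto l(k)$ is injective. Relabel so that it is the identity. This proves the lemma when $\mathcal E\ge1$.

**Step 2: the case $\mathcal E<1$.** Put $\Delta_k(y)=\Delta(\theta_k(y),\widehat\theta_k(y))$, which is now at most $C$. By the Remez inequality, there is a set $\mathcal Y_0$ of measure at least $1/2$ on which

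$$\Delta_k(y)\ge c\|\vartheta_k-\widehat\vartheta_k\|^2\ \text{ for all }k,\qquad\Delta(\theta_k(y),\theta_l(y))\ge c\Lambda\ \text{ for all }k\ne l.$$

By Pinsker's inequality, $\nu_0(\mathcal Y_0)\ge c$.

Fix $y\in\mathcal Y_0$. Write $g_k,\Phi_k$ and $\widehat g_k,\widehat\Phi_k$ for the gates and experts of $t$ and $u$ at $y$. Put

$$\phi_k=\Phi_k+\widehat\Phi_k,\qquad\zeta_k=g_k\Phi_k-\widehat g_k\widehat\Phi_k,\qquad\delta_k=|g_k-\widehat g_k|+\sqrt{\Delta_k(y)}.$$

We have $\|\zeta_k\|_1\ge|g_k-\widehat g_k|$ and $g_k\|\Phi_k-\widehat\Phi_k\|_1\le\|\zeta_k\|_1+|g_k-\widehat g_k|$. Lemma A.1 therefore gives $\|\zeta_k\|_1\ge c\delta_k$.

Partition $\mathbb R^D$ into sets $E_k$ on which $\phi_k$ is the largest of $\phi_1,\dots,\phi_K$. By Lemma A.1,

$$\int_{E_k^c}\phi_k\le\sum_{l\ne k}\int\sqrt{\phi_k\phi_l}\le Ce^{-c\Lambda}.$$

By the Cauchy–Schwarz inequality,

$$\int_{E_k^c}|\zeta_k|\le|g_k-\widehat g_k|\int_{E_k^c}\phi_k+\mathrm h(\Phi_k,\widehat\Phi_k)\Big(2\int_{E_k^c}\phi_k\Big)^{1/2}\le Ce^{-c\Lambda}\delta_k.$$

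For large $C_0$ it follows that

$$2\,\mathrm h\big(t(\cdot|y),u(\cdot|y)\big)\ge\Big\|\sum_k\zeta_k\Big\|_1\ge\sum_k\Big(\|\zeta_k\|_1-2\int_{E_k^c}|\zeta_k|\Big)\ge c\sum_k\|\vartheta_k-\widehat\vartheta_k\|.$$

Square this inequality and integrate it over $\mathcal Y_0$ against $\nu_0$. The lemma follows, because $\mathrm h^2(\nu_0t,\nu_0u)\le2\mathcal K(t)+2\mathcal K(u)\le2\mathcal E$. ∎

### A.4 Proof of Lemma 4.3

We work under $P_\psi$, with the labelling of Lemma 4.2. Let $k\sim l$ mean $\Sigma_k=\Sigma_l$.

**Step 1: $k_u$ identifies the group.** Condition on $(Y,Z)=(y,k)$, and let $y_1$ be a point of $\mathcal Y_D$ nearest to $y$. By Lemma 4.2, the definition of $\Lambda$ and (4.2),

$$\Delta(\theta_k(y),\widehat\theta_k(y_1))\le C(1+\mathcal E),\qquad\Delta(\theta_k(y),\widehat\theta_l(y'))\ge\Lambda/4\quad(l\not\sim k,\ y'\in\mathcal Y).$$

Let $z>0$. If $k_u(X)\not\sim k$, then one of two events occurs:

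- $\Phi_{\widehat\theta_k(y_1)}(X)\le e^{-z}\Phi_{\theta_k(y)}(X)$;
- $\Phi_{\widehat\theta_l(y')}(X)\ge e^{-z}\Phi_{\theta_k(y)}(X)$ for some $l\not\sim k$ and $y'\in\mathcal Y_D$.

By Markov's inequality and Lemma A.1, their total probability is at most

$$e^{-\gamma z+C(1+\mathcal E)}+K(D+1)^Le^{z/2-c\Lambda}.$$

Taking $z=c\Lambda$ and using (4.2) gives $P_\psi(k_u(X)\not\sim Z)\le1/n$.

**Step 2: an almost sufficient statistic.** Condition on $Z\in I$, where $I$ is a group with covariance $\Sigma$. Let $\bar\upsilon$ be the mean of $\upsilon_Z(Y)$. Write $M_I=V\mathbf LV^\top$, where $V$ has orthonormal columns and $\mathbf L$ is diagonal with entries at least $\Lambda$. Then

$$X=\bar\upsilon+VU_Z(Y)+\varepsilon,\qquad U_k(y)=V^\top(\upsilon_k(y)-\bar\upsilon),$$

where $\varepsilon\sim N(0,\Sigma)$ is independent of $(Y,Z)$. If $M_I=0$, the matrices below are empty and the left side of (A.9) is zero.

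Let $\mathbf A=[A_k]_{k\in I}$, and let $\mathbf F$ be the covariance of the bounded vector $(\mathbf 1_{Z=k}\,\varphi(Y))_{k\in I}$. Then $M_I=\mathbf A\mathbf F\mathbf A^\top$. The matrix $J=\mathbf F\mathbf A^\top V\mathbf L^{-1}$ satisfies

$$\mathbf AJ=V,\qquad\|J\|_{\rm op}\le\|\mathbf F\|_{\rm op}^{1/2}\,\|\mathbf L^{-1/2}\|_{\rm op}\le C\Lambda^{-1/2}.$$

Put $B=\Sigma^{-1}V=[\Sigma^{-1}A_k]_{k\in I}J$ and $\widehat B=[\widehat\Sigma_k^{-1}\widehat A_k]_{k\in I}J$.

Each row of $\widehat\Sigma_k^{-1}-\Sigma^{-1}$ has at most $2b$ nonzero entries, and the entries of $A_k$ are bounded. The Cauchy–Schwarz inequality, applied row by row, gives

$$\|(\widehat\Sigma_k^{-1}-\Sigma^{-1})A_k\|_F^2\le Cb\,\|\widehat\Sigma_k^{-1}-\Sigma^{-1}\|_F^2\le Cb\,\mathcal E.$$

Also $\|\widehat\Sigma_k^{-1}(\widehat A_k-A_k)\|_F^2\le C\mathcal E$. Hence

$$\|\widehat B-B\|_F^2\le Cb\mathcal E/\Lambda\le C/C_0.$$

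The eigenvalues of $B^\top V$ lie in $[1/\lambda_M,1/\lambda_m]$, so $\widehat B^\top V$ has a bounded inverse. The matrices $N=(B^\top V)^{-1}B^\top$ and $\widehat N=(\widehat B^\top V)^{-1}\widehat B^\top$ satisfy

$$NV=\widehat NV=\mathrm{Id},\qquad\|\widehat N-N\|_F^2\le Cb\mathcal E/\Lambda.$$

Define

$$W=N(X-\bar\upsilon)=U_Z(Y)+N\varepsilon,\qquad\widehat W=\widehat N(X-\bar\upsilon)=U_Z(Y)+\widehat N\varepsilon.$$

By the factorization theorem, $W$ is sufficient for $(Y,Z)$. By construction, $\widehat W$ is a linear function of $R_u(X)$. The key identity is

$$(\widehat N-N)\Sigma N^\top=(\widehat N-N)V(B^\top V)^{-1}=0.$$

It shows that the Gaussian vector $\widehat W-W=(\widehat N-N)\varepsilon$ is independent of $(Y,Z,W)$.

**Step 3: the information lost.** Put $\mathbf S=N\Sigma N^\top\succeq\lambda_m\mathrm{Id}$ and $\widehat{\mathbf S}=\widehat N\Sigma\widehat N^\top=\mathbf S+\mathrm{Cov}(\widehat W-W)$. Still conditionally on $Z\in I$, let $f_I$ and $q_I$ be the densities of $Y$ given $X$ and given $\widehat W$.

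Write $\mathcal I$ for mutual information and $\mathrm{Ent}$ for differential entropy. Adding independent noise increases entropy, so $\mathrm{Ent}(W)\le\mathrm{Ent}(\widehat W)$. By data processing and sufficiency,

$$
\begin{aligned}
\mathbb E\,\mathrm{KL}\big(f_I(\cdot|X),q_I(\cdot|X)\big)&\le\mathcal I\big((Y,Z);W\big)-\mathcal I\big((Y,Z);\widehat W\big)\\
&=\mathrm{Ent}(W)-\mathrm{Ent}(\widehat W)+\tfrac12\ln\det(\mathbf S^{-1}\widehat{\mathbf S})\\
&\le\tfrac12\operatorname{tr}\big(\mathbf S^{-1}(\widehat{\mathbf S}-\mathbf S)\big)\le Cb\mathcal E/\Lambda.
\end{aligned}\tag{A.9}
$$

Now remove the conditioning. Define $\tilde q(\cdot|x)=q_I(\cdot|x)$, where $I$ is the group of $k_u(x)$. We have $f_\psi=\sum_IP_\psi(Z\in I\mid X)f_I$. Convexity of $\mathrm h^2$, Step 1 and (A.9) give

$$\mathbb E_\psi\,\mathrm h^2\big(f_\psi(\cdot|X),\tilde q(\cdot|X)\big)\le2/n+Cb\mathcal E/\Lambda.$$

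**Step 4: rounding.** By Bayes' rule,

$$q_I(y|x)\propto\sum_{k\in I}\exp\Big(\ln w_k(y)+U_k(y)^\top\widehat{\mathbf S}^{-1}\widehat W(x)-\tfrac12U_k(y)^\top\widehat{\mathbf S}^{-1}U_k(y)\Big).$$

The coefficients of $U_k$ are bounded by $C\sqrt D$, and so are those of $\widehat W$ as a linear function of $R_u$. Each exponent is therefore $R_u(x)^\top\Theta_k\bar\varphi(y)$, with entries of $\Theta_k$ bounded by $CD\le nD$.

Rounding these entries gives a density $q$ of the form (2.2), with $|\ln(q/\tilde q)|\le C\|R_u(x)\|/(nD)$. Since $\mathbb E_\psi\|R_u(X)\|\le CD$ and $\mathrm h^2\le\mathrm{KL}$, we get $\mathbb E_\psi\mathrm h^2(\tilde q,q)\le C/n$. The triangle inequality completes the proof. ∎

### A.5 Proof of Lemma 4.4

This is the usual bound for $\rho$-estimators on a finite family. Let $\chi=(\sqrt{q'}-\sqrt q)/(\sqrt{q'}+\sqrt q)\in[-1,1]$. Apply Proposition 3 of Baraud and Birgé (2018) with the reference measure $\mu_0(x)\,dx\,dy$. In our normalization, it states that

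$$\mathbb E\chi\le2H^2(q)-\tfrac3{16}H^2(q'),\qquad\mathbb E\chi^2\le\tfrac3{\sqrt2}\big(H^2(q)+H^2(q')\big).$$

By Bernstein's inequality and a union bound, with probability at least $1-e^{-z}$, all pairs satisfy

$$\mathbf T(q,q')\le3H^2(q)-\tfrac18H^2(q')+\delta,\qquad\delta=C(\ln|\mathcal Q|+z)/n.$$

On this event, for every $q\in\mathcal Q$, the antisymmetry of $\mathbf T$ and the definition of $\widehat f$ give

$$\tfrac18H^2(\widehat f)-3H^2(q)-\delta\le\mathbf T(\widehat f,q)\le\max_{q'}\mathbf T(q,q')\le3H^2(q)+\delta.$$

Integrate over $z$ and use $|\mathcal Q|\le(nD)^C$. ∎

### A.6 Proof of Theorem 3.4

**Step 1: the prior.** Fix a gating parameter. Let $\nu$ be the resulting density of $Y$, and $v\in[c,1/4]$ its variance. Put $D_1=\lfloor D/2\rfloor$ and $\epsilon^2=\min\{1/(2n+1),\Lambda/D\}$. Consider

$$X=aY+N(0,\mathrm{Id}),\qquad a=(\epsilon\sigma_1,\dots,\epsilon\sigma_{D_1},\alpha,\dots,\alpha),\qquad(D-D_1)\alpha^2=\Lambda/v,$$

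where the $\sigma_j$ are independent uniform signs. The number $S=\|a\|^2$ does not depend on $\sigma$, and $\Lambda/v\le S\le C\Lambda$. If $\Lambda\le cD$ with $c$ small, the entries of $a$ are bounded by $T$. Each of these laws then lies in $\mathcal F$, since its signal strength is $Sv$.

Add a test pair $(X_0,Y_0)$. Given all $2n+1$ pairs, draw $\sigma'$ from the posterior, independently of $\sigma$, and let $a'$ be the corresponding vector. The data have the same joint law with $\sigma'$ as with $\sigma$. By the triangle inequality, the forward Bayes risk is at least

$$\tfrac14\,\mathbb E\,\mathrm h^2\big(f_a(\cdot|X_0),f_{a'}(\cdot|X_0)\big). \tag{A.10}$$

**Step 2: posterior uncertainty.** Condition on the $Y_i$. The variables $\zeta_j=(\sigma_j-\sigma_j')X_{0j}$, $j\le D_1$, are then independent and symmetric, with $\mathbb E\zeta_j^4\le C$.

Given all the data, $\sigma_j\ne\sigma_j'$ has probability $\frac12(1-\tanh^2z_j)$, where $z_j=\epsilon\sum_{i=0}^{2n}Y_iX_{ij}$. We have $\mathbb Ez_j^2\le2$ and $\mathbb P(|X_{0j}|\ge1/2)\ge0.6$. So, with probability at least $0.1$, both $|z_j|\le2$ and $|X_{0j}|\ge1/2$. Hence $\mathbb E\zeta_j^2\ge c$ and $\mathbb P(\sigma_j\ne\sigma_j')\ge c$.

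Put $\eta=a^\top X_0$ and $\eta'=a'^\top X_0$, so that $\eta-\eta'=\epsilon\sum_j\zeta_j$. By the Paley–Zygmund inequality, $|\eta-\eta'|\ge c\epsilon\sqrt D$ with probability at least some constant $c'$.

Each of $\eta,\eta'$ has the law of $SY_0+\sqrt S\,N(0,1)$. For a large constant $C'$, both lie in the interval $\mathcal J=[-C'\sqrt S,\,S+C'\sqrt S]$ with probability at least $1-c'/2$.

**Step 3: the forward bound.** The forward density is

$$f_a(y|X_0)=\nu(y)\exp\big(\eta y-Sy^2/2-\Omega(\eta)\big),$$

where the normalizing function $\Omega$ does not depend on $\sigma$. This density is proportional to $\nu(y)e^{-S(y-\eta/S)^2/2}$. For $\eta\in\mathcal J$, the integral of the latter over $[0,1]$ is at least $c/\sqrt S$. The density is then bounded by $C\sqrt S$, so its variance $\Omega''(\eta)$ is at least $c/S$.

For $\eta,\eta'\in\mathcal J$, the Hellinger affinity of the two forward densities is therefore

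$$\exp\Big(\Omega\big(\tfrac{\eta+\eta'}2\big)-\tfrac{\Omega(\eta)+\Omega(\eta')}2\Big)\le e^{-c(\eta-\eta')^2/S}.$$

So (A.10) is at least $c(1\wedge\epsilon^2D/\Lambda)\ge c(1\wedge D/(n\Lambda))$.

**Step 4: the inverse bound.** Since $\mathbb P(\sigma_j\ne\sigma_j')\ge c$ for each $j$, we have $\|a-a'\|^2\ge c\epsilon^2D\ge c(1\wedge D/n)$ with probability at least $c$. Moreover,

$$\mathrm h^2(\nu s_a,\nu s_{a'})=2\int\big(1-e^{-\|a-a'\|^2y^2/8}\big)\nu(y)\,dy\ge c\big(1\wedge\|a-a'\|^2\big).$$

The triangle inequality, used as in (A.10), completes the proof. ∎
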